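# Is Any Consistent Learning Method Unbeatable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zakai and Ritov call one learning method *preferable* to another if, on each distribution in a given set, its expected loss is strictly smaller for all large samples. They showed that strictly local methods can be improved upon in this sense, over a set of Lipschitz distributions on an interval. We ask which consistent methods *cannot* be improved upon, and find that there are none. In regression, a single explicit correction improves *every* consistent method on *every* distribution that has any label noise. In classification, every consistent classifier is beaten by another on all noisy distributions with an atomless marginal and a unique Bayes classifier. Restricting the distributions does not help: with a fixed marginal and everywhere noisy binary labels, an unbeatable consistent regression method exists exactly when the set of distributions is finite. Being beatable is thus a consequence of consistency, however local or global the method is. We also determine exactly which margins of improvement can be guaranteed in regression.

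## 1 Introduction

No learning method is best on all distributions, since we can always build a competitor that favors one of them [DGL96]. It is tempting to conclude that good methods are simply incomparable, so that what we gain on one distribution we must lose on another. For a fixed sample size there are indeed methods that cannot be improved everywhere at once, namely Bayes methods. In this work we ask what happens when the distribution is fixed and the sample grows.

The question comes from the study of locality in [ZR08]. That work proposes that classical methods such as k-NN are held back by **strict locality**, the property of ignoring far-off labels altogether. The evidence given is that, over a certain set of distributions, for any such method there is another whose loss is eventually smaller on each member of the set. For this to count against strict locality, some other methods should be immune to the same criticism. Are kernel machines immune? Is a well-chosen Bayes method? Is anything?

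We will see that no consistent method is. The reason is that a consistent method must believe its training set. When the labels are noisy, there is a small chance that the sample looks as if it came from a different distribution, and the method is then misled in a predictable direction. We cannot tell from the sample that this has happened. We can, however, make a small change whose size depends on the sample, in such a way that misleading samples account for almost all of its expected effect, whatever the true distribution is.

In regression this idea leads to a short formula. Classification is considerably harder, because a classifier reports only a sign, and a misleading sample need not change that sign. The answer is also different there: atoms in the marginal distribution, which are harmless in regression, can make a classifier unbeatable.

Section 2 gives the setting, and Section 3 the definitions, related work and a summary. Section 4 treats regression over all distributions, and Section 5 treats restricted sets of distributions and the role of locality. Section 6 is about classification, and we conclude in Section 7. The proofs are in the appendices.

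## 2 Formal Setting

Let $X=[0,1]^d$ and $Y=[-1,1]$. A distribution $P$ on $X\times Y$ has marginal $\mu$ on $X$ and regression function $f^*(x)=f_P^*(x)=E(y|x)$. The training set $S_n=((x_i,y_i))_{i=1..n}$ and the test pair $(x,y)$ are i.i.d. from $P$. A **learning method** is a bounded measurable function $f(S_n,x)$, defined for all $n$. Its loss is
$$L_n(f)=L_{n,P}(f)=E_{S_n,x}|f(S_n,x)-f^*(x)| .$$
It is **consistent on** $P$ if $L_{n,P}(f)\to0$, and **consistent** if this holds for all $P$. More generally, if $\phi:\mathbb R\to[0,\infty)$ is convex and vanishes exactly at $0$, we write
$$L_n^\phi(f)=E_{S_n,x}\,\phi\big(f(S_n,x)-f^*(x)\big).$$

We will use histograms as a tool. Let $\mathcal C_n$ be the finest partition of $X$ into equal dyadic cubes that has at most $\sqrt n$ cells. The **histogram method** returns the average label in the cell of $x$, or $0$ if the cell is empty. Averaging over cells is consistent whenever their diameters tend to $0$ and their number is $o(n)$ [GKKW02, Theorem 4.2].

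Let $\hat t_i$ be the average label in the cell of the training point $x_i$. Then, for every $P$,
$$\frac1n\sum_{i}E\,|\hat t_i-f^*(x_i)|\to0 . \tag{1}$$
Indeed, leaving out the $i$-th pair changes $\hat t_i$ by at most $2$ divided by the number of points in its cell, and these bounds sum to at most $2\sqrt n$. Both facts also hold with any bounded function of $(x,y)$ in place of $y$.

## 3 Definitions and Overview

The first part of the following definition is from [ZR08].

**Definition 1** *A method $g$ is **preferable** to $f$ over a set of distributions $\mathcal P$ iff, for every $P\in\mathcal P$, we have $L_{n,P}(g)<L_{n,P}(f)$ for all $n$ beyond a threshold that may depend on $P$. Call $f$ **unbeatable** over $\mathcal P$ iff no method is preferable to it.*

**Definition 2** *Call $P$ **noisy** iff $P(y\ne f^*(x))>0$, and **noiseless** otherwise.*

We also recall two notions of locality from [ZR08]. Given $x_1,\dots,x_n,x$ and a radius $R_n$, consider the largest difference in $f(S_n,x)$ between two labelings that agree within distance $R_n$ of $x$. The method is **local** on $P$ if, for some $R_n\searrow0$, this difference tends to $0$ in expectation. It is **strictly local** on $P$ if, for some $R_n\searrow0$, the difference equals $0$ with probability tending to $1$. A method is **reasonable** if it returns the common label whenever all labels agree.

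The closest earlier result is Proposition 6 of [ZR08]. Let $\mathcal L$ be the set of distributions with $\mu$ uniform on $[0,1]$, labels $\pm1$, an $L$-Lipschitz $f^*$, and $\mu(f^*\in\{-1,0,1\})=0$. That proposition says that for each reasonable strictly local method, consistent or not, there is a reasonable method preferable to it over $\mathcal L$. A version for classifiers is given as well. We take from its proof the idea of changing a method on rare training sets. The relation between consistency and locality is studied further in [ZR09].

Other related work makes different comparisons. Slow-rate theorems and the nonexistence of a best classifier [Dev82, DGL96] find, for each method, *some* distribution on which it does badly. Hodges' estimator improves on a given estimator at one point [see LeC53]. In nonparametric problems one can improve at every point on the *minimax* loss [BLZ97], which is a benchmark rather than the loss of an arbitrary competitor. Second-order admissibility [GS81] compares expansions of the loss within smooth parametric families. The theory of universal rates [BHM+21, HM26] shares our order of quantifiers, and [HM26] also finds a divide between finite and infinite classes, but that theory concerns optimal rates of convergence. To our knowledge, the existence of an unbeatable consistent method has not been considered before.

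Our proofs use several classical devices. Exponential changes of measure are the basic tool of large deviations [DZ98]. Bahadur [Bah60] used consistency on one distribution to control the rare behavior of an estimator on another. Treating the test point symmetrically with the training points is the leave-one-out argument familiar from [HLW94]. The examples in Proposition 4 are variations on Hodges' construction.

Our first result can be summarized as

$$\textbf{every consistent method can be beaten over }\mathcal P\iff\textbf{every }P\in\mathcal P\textbf{ is noisy.}$$

The second shows that, in a setting like that of $\mathcal L$, being consistent on infinitely many distributions is already enough to make a method beatable. The third extends the first to classification.

## 4 A Correction for All Consistent Methods

Fix $\epsilon>0$. Let $\hat v(S_n,x)\in[0,1]$ be the empirical variance of the labels in the cell of $\mathcal C_n$ that contains $x$, with $\hat v=0$ for an empty cell. Define
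$$h(S_n,x)=\frac{\hat v(S_n,x)}{n}\,\exp\Big(-\frac\epsilon3\sum_{i=1}^n(1+y_i)\Big).$$

**Theorem 3** *For every consistent method $f$, every noisy $P$ and every $\phi$ as in Section 2,*
$$L^\phi_{n,P}(f+h)\le L^\phi_{n,P}(f)-e^{-\epsilon n}$$
*for all large enough $n$. In particular, $f+h$ is preferable to $f$ over the set of all noisy distributions.*

The correction does not depend on the method, the distribution or the loss. Since $0\le h\le1/n$, the method $f+h$ is again consistent, and it is local iff $f$ is. It is also reasonable if $f$ is.

It may seem odd that we can always gain by raising our guesses. The explanation is that $h$ is exponentially larger on samples whose labels are low. Once samples are weighted by $h$, they look like samples from a distribution whose regression function lies below $f^*$. A consistent method follows them down, so raising it helps. The proof is in Appendix A.

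The next result shows that neither the set of distributions nor the margin in Theorem 3 can be improved.

**Proposition 4**

*(a) For every noiseless $P$ there is a consistent $f$ with $L_{n,P}(f)=0$ for all $n$.*

*(b) For every $P$ and every positive sequence with $\limsup\gamma_n^{1/n}\ge1$, there is a consistent $f$ with $L_{n,P}(f)<\gamma_n$ infinitely often.*

*(c) There is a consistent $f$ such that, for every method $g$, some noisy $P$ has $L_{n,P}(g)>L_{n+1,P}(f)$ infinitely often.*

The proof is in Appendix B. Part (a) completes the equivalence stated in Section 3. By Theorem 3 and part (b), a margin $\gamma_n$ can be guaranteed against every consistent method iff $\limsup\gamma_n^{1/n}<1$. Theorem 3 may recall the speed-up theorem for programs [Blu67], and part (c) marks the limit of that analogy: we can always lower the loss, but we cannot always save even one observation.

## 5 Restricted Sets of Distributions and Locality

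The proof of Theorem 3 uses the consistency of $f$ on distributions other than $P$. We might therefore hope to become unbeatable by tailoring a method to a small set, such as $\mathcal L$ or a compact parametric family, and giving up consistency elsewhere.

**Definition 5** *Call a nonempty set of distributions **regular** iff its members have labels in $\{-1,+1\}$, share one marginal $\mu$, and satisfy $|f^*|<1$ almost everywhere.*

No smoothness, convexity or closedness is required.

**Theorem 6** *Let $\mathcal P$ be regular. There is a method that is both consistent on $\mathcal P$ and unbeatable over $\mathcal P$ iff $\mathcal P$ is finite.*

*Moreover, suppose that $\mathcal P$ is infinite, $\mu$ is atomless and $f$ is consistent on $\mathcal P$. Then the preferable method $g$ can be chosen equal to $f$ unless $x_1$ falls in a certain set of measure $1/n$, and reasonable if $f$ is.*

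The proof, in Appendix C, finds rare initial segments of the sample that commit $f$ to a wrong answer. On these it discards the segment and uses only the remaining observations.

The exceptional event in the theorem does not involve the labels, so $g$ is local, or strictly local, on $\mathcal P$ exactly when $f$ is. The set $\mathcal L$ is regular and infinite. For consistent methods, then, the conclusion of [ZR08, Proposition 6] holds without any assumption of locality, and the improvement needs no change in the degree of locality.

## 6 Classification

Now let the labels be $\pm1$. A **classifier** $c$ is a method with values in $\{-1,+1\}$, and its error is $\mathrm{err}_n(c)=P(c(S_n,x)\ne y)$. It is consistent if this tends to the Bayes error for every $P$, that is, if
$$E\big[\,|f^*(x)|\,1\{c(S_n,x)\neq\operatorname{sign}f^*(x)\}\big]\to0 .$$
Preferability is defined using $\mathrm{err}_n$.

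The exact analogue of Theorem 3 is false. Let $\mu$ be a point mass, and consider the two distributions with $f^*=1/2$ and $f^*=-1/2$. The majority vote minimizes the sum of the two errors, for every $n$. The sign of the histogram method is a consistent classifier that reduces to the majority vote here, so it is unbeatable over any set containing these two distributions. Without atoms the situation changes.

**Theorem 7** *For every consistent classifier $c$ there is a consistent classifier $c'$ with the following property. If $P$ is noisy, $\mu$ is atomless and $\mu(f^*=0)=0$, then there is a $C<\infty$ such that*
$$\mathrm{err}_n(c')\le \mathrm{err}_n(c)-e^{-Cn}$$
*for all large enough $n$.*

The classifier $c'$ is deterministic and does not know $\mu$. None of the three conditions on $P$ can be omitted. We have just seen this for atoms. For noise it follows from the construction in Proposition 4(a). Finally, when $f^*\equiv0$ all classifiers have the same error.

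The proof is in Appendix D, and we describe its idea here. The weight used in Section 4 multiplies the odds of the labels by a bounded factor, which does not change their sign if the noise is weak. We use instead a weight under which, for every $P$ in the theorem, half of the sample has labels that look like fair coin tosses. On that half, a slight bias makes a consistent classifier follow any pattern of signs we choose, at an arbitrarily small cost in the exponent. We choose a finely alternating pattern, which cannot match $f^*$, and then contradict the classifier.

One difficulty remains. How fine a pattern $c$ can follow at sample size $n$ depends on its rate of convergence, which is unknown and may be arbitrarily slow. We therefore do not prescribe the pattern. We only penalize samples on which the leave-one-out predictions of $c$ fail to alternate, and use consistency to show that this penalty costs nothing on the exponential scale.

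## 7 Discussion

We have seen that consistency and unbeatability are incompatible in considerable generality. This applies to k-NN, to consistent kernel machines and to consistent Bayes methods alike. There is no conflict with the optimality of Bayes methods at a fixed sample size. For each $n$ the new method may be worse on some distributions, but each distribution covered by our theorems is among these only finitely often.

Our constructions are not meant for use in practice. Their gains are exponentially small, and Proposition 4 shows that no more can be promised in general. Their significance lies in what they say about comparing methods. Exhibiting a preferable method does not reveal a defect of strict locality, or of any other design principle, since it can be done for every consistent method. Strict locality may well have a price, but to show this one needs a larger margin, or a guarantee that is uniform over distributions.

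For regression we have identified exactly the distributions on which improvement is always possible. For classification we do not know whether Theorem 7 extends to all atomless marginals with $\mu(0<|f^*|<1)>0$, allowing $f^*$ to vanish on part of the space.

## A Proof of Theorem 3

Put $t=\epsilon/3$ and $Z=E_Pe^{-t(1+y)}\ge e^{-2t}$, and define $Q$ by $dQ/dP=e^{-t(1+y)}/Z$. The marginal of $Q$ has a density with respect to $\mu$ that is bounded above and away from $0$. Its regression function is
$$f_Q^*(x)=\frac{E_P(ye^{-ty}|x)}{E_P(e^{-ty}|x)} .$$
Let $v(x)=\mathrm{Var}_Q(y|x)$ and $\Delta(x)=f^*_P(x)-f_Q^*(x)$. The derivative in $t$ of the ratio above is minus the corresponding conditional variance. Hence both $v(x)$ and $\Delta(x)$ are positive exactly when the conditional law of $y$ given $x$ is not a point mass. Since $P$ is noisy, this happens on a set of positive $\mu$-measure.

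Let $\phi'$ be the right derivative of $\phi$. It is nondecreasing, locally bounded, and negative on $(-\infty,0)$. As $0\le h\le 1/n$, convexity gives $\phi(u)-\phi(u+h)\ge-h\,\phi'(u+1/n)$. Absorbing the exponential factor of $h$ into the law of the sample, we get
$$L_n^\phi(f)-L_n^\phi(f+h)\ \ge\ \frac{Z^n}{n}\,E_{S_n\sim Q,\;x\sim\mu}\Big[-\hat v(S_n,x)\,\phi'\big(f(S_n,x)-f_P^*(x)+\tfrac1n\big)\Big].$$

Under this law $\hat v-v\to0$ in mean, by the consistency of the histogram method for $y$ and for $y^2$. Also $f-f_Q^*\to0$ in mean, by the consistency of $f$ on $Q$. So the probability that $v(x)>0$ while the argument of $\phi'$ exceeds $-\Delta(x)/2$ tends to $0$. All the terms are bounded, and therefore the lower limit of the expectation is at least
$$\int_{\{v>0\}} v\,|\phi'(-\Delta/2)|\,d\mu>0 .$$
Finally $Z^n/n\ge e^{-2\epsilon n/3}/n$, which is of larger order than $e^{-\epsilon n}$. ∎

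## B Proof of Proposition 4

**(a)** Let $u=f_P^*$. Let $f$ return $u(x)$ if $y_i=u(x_i)$ for all $i$, and follow a consistent method otherwise. On a distribution with $y=u(x)$ almost surely, its loss is $0$. On any other distribution the first case has probability tending to $0$.

For the other two parts, given $u:X\to[-1,1]$, define
$$T_n(u)=\frac1n\sum_{C\in\mathcal C_n}\Big|\sum_{x_i\in C}(y_i-u(x_i))\Big| .$$
By (1), $T_n(u)\to E|f^*-u|$ in mean on every distribution. For constant $u$ we have $T_n(u)=\frac1n\sum_i|\hat t_i-u|$, so this convergence is uniform over constants. If $|f^*-u|\le\tau/2$ everywhere, then Hoeffding's inequality, applied conditionally on the $x_i$ to each choice of signs for the cells, gives
$$P(T_n(u)>\tau)\le2^{\sqrt n}e^{-n\tau^2/8}. \tag{2}$$

**(b)** Let $u=f^*_P$ and $\tau_n\to0$. Let $f$ return $u(x)$ if $T_n(u)\le\tau_n$, and follow the histogram method otherwise. On a distribution with $E|f^*-u|>0$ the first case has probability tending to $0$, and on any other it incurs no loss. So $f$ is consistent. By (2), $L_{n,P}(f)\le2^{1+\sqrt n}e^{-n\tau_n^2/8}$. This is below $\gamma_n$ infinitely often if $\tau_n\to0$ slowly enough.

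**(c)** For $\theta\in(-1,1)$, let $P_\theta$ have a uniform marginal, labels $\pm1$ and $f^*\equiv\theta$. Choose pairs $a_k<b_k$ in $(-1,1)$, with $s_k=b_k-a_k\le1$ and $s_k\to0$, so that every open subinterval contains infinitely many pairs.

Let $r_k(n)$ be the minimum over methods of $\frac12(L_{n,P_{a_k}}+L_{n,P_{b_k}})$. It is attained by returning whichever of $a_k,b_k$ has the larger likelihood, and
$$r_k(n)=\frac{s_k}2\int\min(dP_{a_k}^n,dP_{b_k}^n)\ge\frac{s_k}2\Big(1-\frac{s_k}2\Big)^n\ge\frac{s_k}2e^{-s_kn}.$$
The integral is at most the $n$-th power of the Hellinger affinity, so $r_k(n)$ decays exponentially. Hence, for some $\rho_k<1$, we have $r_k(n+1)\le\rho_kr_k(n)$ for infinitely many $n$. We can therefore choose $n_1<n_2<\cdots$ with
$$r_k(n_k+1)+2^{1+\sqrt{n_k+1}}e^{-2s_k(n_k+1)}<r_k(n_k). \tag{3}$$

At sample size $n_k+1$, let $f$ return the more likely of $a_k,b_k$ if $T_{n_k+1}(a_k)\le4\sqrt{s_k}$. In all other cases let it follow the histogram method. Since $s_k\to0$ and $T_n$ converges uniformly over constants, $f$ is consistent.

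Given $g$, let $F_m$ be the set of $\theta$ such that $L_{n,P_\theta}(g)\le L_{n+1,P_\theta}(f)$ for all $n\ge m$. The losses are continuous in $\theta$, so $F_m$ is closed in $(-1,1)$. By (2) and (3), it cannot contain both $a_k$ and $b_k$ when $n_k\ge m$. Thus it has empty interior. By Baire's theorem some $\theta$ belongs to no $F_m$. ∎

## C Proof of Theorem 6

Suppose first that $\mathcal P$ is finite. Let $f(S_n,x)$ be the smallest median of the values $f^*_P(x)$, $P\in\mathcal P$, weighted by their likelihoods. This method minimizes $\sum_PL_{n,P}$ for every $n$, so it is unbeatable. The sum is at most that of the histogram method, so $f$ is consistent on $\mathcal P$.

Now let $\mathcal P$ be infinite and let $f$ be consistent on it. Write $\|\cdot\|$ for the $\mathcal L_1(\mu)$ norm. The distance between regression functions makes $\mathcal P$ a metric space. Choose distinct $P_j\in\mathcal P$, with regression functions $f_j^*$. Passing to a subsequence, we may assume that either they have no accumulation point in $\mathcal P$, or they converge to some $P_\infty\in\mathcal P$ that differs from all of them.

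There are then integers $m_j\to\infty$ and positive numbers $\epsilon_j\to0$ such that, for every $P\in\mathcal P$,
$$L_{m_j,P}(f)+\epsilon_j<\|f_j^*-f_P^*\|\quad\text{for all large }j. \tag{4}$$
Indeed, if $P_\infty$ exists, we choose $m_j,\epsilon_j$ to satisfy (4) for $P_\infty$. For every other $P$, the left side tends to $0$ and the right side has a positive lower limit.

Fix $j$, and split $S_n$ into its first $n-m_j$ pairs $U$ and its last $m_j$ pairs $T$. Define
$$G_{n,j}(U)=E_{x_T}\sum_{y_T\in\{-1,+1\}^{m_j}}\|f((U,T),\cdot)-f_j^*\| ,$$
where the points $x_T$ of $T$ are drawn from $\mu$. Then
$$E_{U\sim P_j}G_{n,j}(U)=E_{S_n\sim P_j}\frac{\|f(S_n,\cdot)-f_j^*\|}{P_j(y_T|x_T)}\underset{n\to\infty}{\longrightarrow}0 .$$
This holds because the numerator is bounded and tends to $0$ in probability, while $1/P_j(y_T|x_T)$ has a law that does not depend on $n$, with finite mean $2^{m_j}$.

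So there are $n_1<n_2<\cdots$, with $n_j>m_j$, such that the set $\mathcal U_{n,j}=\{U:G_{n,j}(U)\le\epsilon_j\}$ has positive probability under $P_j$ for all $n\ge n_j$. The members of $\mathcal P$ are mutually absolutely continuous, so it has positive probability under all of them.

For $n_j\le n<n_{j+1}$ define
$$g(S_n,x)=\begin{cases}f(T,x)&U\in\mathcal U_{n,j}\\ f(S_n,x)&\text{otherwise,}\end{cases}$$
and let $g=f$ for $n<n_1$. If $U\in\mathcal U_{n,j}$, then $E_{T\sim P}\|f((U,T),\cdot)-f_j^*\|\le\epsilon_j$ for every $P\in\mathcal P$, since each labeling has probability at most $1$. By the triangle inequality and the independence of $U$ and $T$,
$$L_{n,P}(f)-L_{n,P}(g)\ge P(U\in\mathcal U_{n,j})\Big(\|f_j^*-f_P^*\|-\epsilon_j-L_{m_j,P}(f)\Big).$$
By (4) this is positive for large $n$. Clearly $g$ is reasonable if $f$ is.

If $\mu$ is atomless, partition $X$ into $n$ sets of measure $1/n$. For one of them, say $B$, the set $\mathcal U_{n,j}\cap\{x_1\in B\}$ has positive probability. Using it in place of $\mathcal U_{n,j}$ gives the last claim. ∎

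## D Proof of Theorem 7

We first construct a randomized classifier, and remove the randomization at the end.

**The construction.** Let $N=n+1$ and let $z=((x_i,y_i))_{i=1..N}$ be a sample of size $N$, with cell averages $\hat t_i$ taken over $\mathcal C_N$. Remove the $i$-th pair from $z$, and let $\pi_i(z)$ be the fraction of the $n!$ orderings of the remaining pairs on which $c$ predicts $y_i$ at $x_i$.

Let $B_1,B_2,\dots$ list all the dyadic cubes. A *step function* will mean a finite linear combination of their indicators. Let $H(t)$ be the entropy, in nats, of a $\pm1$ variable with mean $t$. Define
$$a_i=\pi_i\,1\{|\hat t_i|\le\tfrac12\},\qquad w=\exp\Big(-\sum_iH(\hat t_i)\Big)\,1\Big\{\sum_i|\hat t_i|\le\frac N2\Big\},$$
$$D=\Big(\frac14-\frac1N\sum_ia_i\Big)_++\sum_{k\ge1}2^{-k}\Big|\frac1N\sum_ia_iy_i1\{x_i\in B_k\}\Big|,\qquad W=we^{-ND}.$$
The functions $w,D,W$ do not depend on the order of $z$. Since $H(t)\ge(1-|t|)\log2$, we have $W\le w\le2^{-N/2}$.

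In a cell with $m$ points, the labelings with $k$ positive labels have total weight $\binom mk(k/m)^k(1-k/m)^{m-k}\le1$ under the exponential factor of $w$. Hence, for any $x_1,\dots,x_N$,
$$\sum_{y_1,\dots,y_N}w(z)\le(N+1)^{\sqrt N}. \tag{5}$$

The randomized classifier $\tilde c$ runs $c$ on a uniformly random reordering of $S_n$ and obtains a prediction $\sigma$ at $x$. It forms $z^\sigma$ by appending $(x,\sigma)$ to $S_n$. If $|\hat t_N(z^\sigma)|\le1/2$, it reverses the prediction with probability $W(z^\sigma)$. Otherwise it keeps it.

**The gain.** Fix $P$ as in the theorem, and write $p(\sigma|x)=(1+\sigma f^*(x))/2$. Reordering the sample does not change the error of $c$. Reversing a prediction $\sigma$ at $x$ lowers the conditional error by $-\sigma f^*(x)$. Thus
$$\mathrm{err}_n(c)-\mathrm{err}_n(\tilde c)=E_{S_n,x}\sum_{\sigma=\pm1}W(z^\sigma)a_N(z^\sigma)\big(-\sigma f^*(x)\big).$$
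For $u\in[-1,1]$ we have $-u\ge\frac{1+u}2(u^2-2u)$, the difference being $u^2(1-u)/2$. We apply this with $u=\sigma f^*(x)$, so that $(1+u)/2=p(\sigma|x)$. By the exchangeability of the $N$ pairs,
$$\mathrm{err}_n(c)-\mathrm{err}_n(\tilde c)\ge E_{z\sim P^N}[W\Gamma],\qquad\Gamma=\frac1N\sum_ia_i\big(f^*(x_i)^2-2y_if^*(x_i)\big). \tag{6}$$

The main step is to show that the penalty $e^{-ND}$ does not affect the exponential order of the weight.

**Lemma 8** *There is a finite $\Lambda$, depending on $P$, such that $\frac1N\log E_{P^N}w$ and $\frac1N\log E_{P^N}W$ both converge to $\Lambda$.*

*Proof.* Let $p_+=(1+|f^*|)/2$ and $\ell=\operatorname{artanh}|f^*|$. Then $\ell\in(0,\infty]$ almost everywhere, and the less likely label has probability $p_+e^{-2\ell}$. For $\lambda\ge0$ define
$$\psi_\lambda=p_+e^{-\min(\ell,\lambda)},\qquad F(\lambda)=\frac\lambda2+\log\int\psi_\lambda\,d\mu,$$
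and let $\nu_\lambda$ be the probability measure proportional to $\psi_\lambda\,d\mu$.

The function $F$ is continuous. Its right derivative is $\frac12-\nu_\lambda(\ell>\lambda)$, and its left derivative is $\frac12-\nu_\lambda(\ell\ge\lambda)$. The right derivative at $0$ is $-\frac12$. Since $P$ is noisy, $\int\psi_\lambda\, d\mu\ge\int p_+e^{-\ell}d\mu>0$, so $F(\lambda)\to\infty$ as $\lambda\to\infty$. Therefore $F$ has a minimizer $\lambda>0$.

Fix this $\lambda$, and put $\Lambda=F(\lambda)$ and $\nu=\nu_\lambda$. The signs of the one-sided derivatives give $\nu(\ell<\lambda)\le\frac12\le\nu(\ell\le\lambda)$. As $\nu$ is atomless, there is a set $A$ with
$$\{\ell<\lambda\}\subseteq A\subseteq\{\ell\le\lambda\},\qquad\nu(A)=\tfrac12 .$$
Since $W\le w$, it suffices to bound $Ew$ from above and $EW$ from below.

*Upper bound.* Let $s$ be a step function with $|s|\le\lambda$. For large $N$ it is constant on the cells of $\mathcal C_N$. Whenever $w>0$ we then have $\sum_is(x_i)y_i=\sum_is(x_i)\hat t_i\le\lambda N/2$, and so
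$$\prod_ip(y_i|x_i)\le e^{\lambda N/2}\prod_i\max_\sigma p(\sigma|x_i)e^{-\sigma s(x_i)} .$$
Multiply by $w$, sum over the labels using (5), and integrate over the $x_i$. This gives
$$\limsup_N\frac1N\log Ew\le\frac\lambda2+\log\int\max_\sigma p(\sigma|x)e^{-\sigma s(x)}\,d\mu .$$
Now let $s$ converge in $\mathcal L_1(\mu)$ to $\operatorname{sign}(f^*)\min(\ell,\lambda)$. At this limit the integrand equals $\psi_\lambda$, so the right side tends to $\Lambda$.

*Lower bound.* Fix $\delta\in(0,\frac14)$, and $K$ with $2^{-K}\le\delta$. The cubes $B_1,\dots,B_K$ cut $A$ into finitely many pieces. Splitting each into two parts of equal $\nu$-measure, we obtain $r:A\to\{-1,+1\}$ with
$$\int_{A\cap B_k}r\,d\nu=0\qquad(k\le K). \tag{7}$$
Define a distribution $Q$ with labels $\pm1$ by its marginal $\nu'$ and regression function $t$:
$$d\nu'=\begin{cases}(1+2\delta)\,d\nu&\text{on }A\\(1-2\delta)\,d\nu&\text{off }A,\end{cases}\qquad t=\begin{cases}\delta r&\text{on }A\\ \operatorname{sign}f^*&\text{off }A.\end{cases}$$
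Both labels have $P$-probability at least $e^{-2\lambda}/2$ on $A$, and off $A$ the distribution $Q$ uses only the more likely label. Also $e^{-\lambda}/2\le\psi_\lambda\le1$. Hence $Q\ll P$, and $\log(dQ/dP)$ is bounded $Q$-almost surely.

Draw $z\sim Q^N$. By (1) and the law of large numbers, in probability,
$$\frac1N\sum_i|\hat t_i|\to\frac12-\frac\delta2+\delta^2<\frac12,\qquad\frac1N\sum_iH(\hat t_i)\to\int H(t)\,d\nu' .$$
Since $c$ is consistent on $Q$ and $|t|\ge\delta$, we have $E|\pi_i-1\{y_i=\operatorname{sign}t(x_i)\}|\to0$. Since $|t|<\frac14$ on $A$ and $|t|=1$ off $A$, combining this with (1) gives
$$\frac1N\sum_iE\,\big|a_i-1\{x_i\in A,\ y_i=r(x_i)\}\big|\to0 .$$
It follows that, in probability, $\frac1N\sum_ia_i\to(1+2\delta)(1+\delta)/4>\frac14$. By (7), each of the first $K$ terms of the series in $D$ tends to $0$. So $D\le2\delta$ with probability tending to $1$.

We now change measure, using $E_{P^N}W\ge E_{Q^N}\big[W\big/\prod_i\frac{dQ}{dP}(x_i,y_i)\big]$. Writing KL for the Kullback–Leibler divergence, the limits above and the law of large numbers give
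$$\begin{aligned}\liminf_N\frac1N\log E_{P^N}W&\ge-\int H(t)\,d\nu'-2\delta-\mathrm{KL}(Q\|P)\\&=E_Q\log p(y|x)-\mathrm{KL}(\nu'\|\mu)-2\delta .\end{aligned}$$
Let $\delta\to0$. Since $\ell\le\lambda$ on $A$, we have, whatever the choices of $r$,
$$E_Q\log p(y|x)\to\int\log p_+\,d\nu-\int_A\ell\,d\nu,$$
$$\mathrm{KL}(\nu'\|\mu)\to\int\log p_+\,d\nu-\int_A\ell\,d\nu-\lambda\,\nu(X\setminus A)-\log\int\psi_\lambda\,d\mu .$$
The difference of the two limits is $\Lambda$, which proves the lemma. ∎

**The gain is positive.** Let $P_W$ be the probability measure on samples of size $N$ that is proportional to $W\,dP^N$. It has two properties.

(i) For every $\alpha>0$, we have $P_W(D>\alpha)\le e^{-N\alpha}Ew/EW\to0$, by Lemma 8.

(ii) For every $\alpha>0$ there is a $\kappa(\alpha)>0$ such that, if $\mu(G)\le\kappa(\alpha)$, then the $P_W$-probability that at least $\alpha N$ of the $x_i$ lie in $G$ tends to $0$. Indeed, as $W\le1$, this probability is at most $2^N\kappa^{\alpha N}/EW$, and $EW\ge e^{N(\Lambda-1)}$ for large $N$.

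Since $\mu(f^*=0)=0$, there is a $\beta>0$ with $\mu(|f^*|<\beta)\le\kappa(1/16)$. With $P_W$-probability tending to $1$, we have $\sum_ia_i\ge3N/16$ by (i), and fewer than $N/16$ of the points have $|f^*|<\beta$ by (ii). In that case
$$\frac1N\sum_ia_if^*(x_i)^2\ge\frac{\beta^2}8 .$$

Next, given $\alpha>0$, choose a step function $s$ with $|s|\le1$ and $\mu(|f^*-s|>\alpha)\le\kappa(\alpha)$. By the definition of $D$, there is a constant $C_s$ with $|\frac1N\sum_ia_iy_is(x_i)|\le C_sD$. By (ii), with $P_W$-probability tending to $1$,
$$\Big|\frac1N\sum_ia_iy_if^*(x_i)\Big|\le C_sD+3\alpha .$$
By (i), and since $\alpha$ is arbitrary, the left side tends to $0$ in $P_W$-probability.

As $\Gamma$ is bounded, we conclude that $\liminf E_{P_W}\Gamma\ge\beta^2/8$. By (6), for large $n$,
$$\mathrm{err}_n(c)-\mathrm{err}_n(\tilde c)\ge\frac{\beta^2}{16}\,e^{N(\Lambda-1)}. \tag{8}$$

**Removing the randomization.** We use the familiar device of drawing random bits from the order of the sample. Let $q(S_n,x)$ be the probability that $\tilde c$ returns $+1$. It does not depend on the order of $S_n$.

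If two training points coincide, let $c'=c$. Otherwise, let $J\in\{1,\dots,n!\}$ be the index of the permutation that sorts $x_1,\dots,x_n$ lexicographically, and let $c'$ return $+1$ iff $J\le n!\,q(S_n,x)$. Given the unordered sample and the test pair, $J$ is uniform. So the conditional errors of $c'$ and $\tilde c$ differ by at most $1/n!$.

It follows that, for every distribution,
$$|\mathrm{err}_n(c')-\mathrm{err}_n(c)|\le2^{-N/2}+1/n!,$$
so $c'$ is consistent. For atomless $\mu$ the training points are almost surely distinct, and $1/n!$ is negligible compared with the right side of (8). This proves the theorem. ∎

## References

[Bah60] R. R. Bahadur. On the asymptotic efficiency of tests and estimates. *Sankhyā*, 22:229–252, 1960.

[BHM+21] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. In *Proc. 53rd ACM Symposium on Theory of Computing*, 2021.

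[Blu67] M. Blum. A machine-independent theory of the complexity of recursive functions. *Journal of the ACM*, 14(2):322–336, 1967.

[BLZ97] L. D. Brown, M. G. Low, and L. H. Zhao. Superefficiency in nonparametric function estimation. *Annals of Statistics*, 25(6):2607–2625, 1997.

[Dev82] L. Devroye. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 4(2):154–157, 1982.

[DGL96] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, New York, 1996.

[DZ98] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, New York, second edition, 1998.

[GKKW02] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York, 2002.

[GS81] J. K. Ghosh and B. K. Sinha. A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *Annals of Statistics*, 9(6):1334–1338, 1981.

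[HLW94] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

[HM26] S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

[LeC53] L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics*, 1:277–330, 1953.

[ZR08] A. Zakai and Y. Ritov. How local should a learning method be? In *Proc. 21st Annual Conference on Learning Theory*, 2008.

[ZR09] A. Zakai and Y. Ritov. Consistency and localizability. *Journal of Machine Learning Research*, 10:827–856, 2009.
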